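# When Theorem Provers Can Teach Themselves: Statistical Provability from Verifier Feedback Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Theorem provers are increasingly trained on proofs that they find themselves, whereas existing guarantees for statistical provability assume teacher proofs or labels from the optimal value function. We determine the cost of learning when the verifier is the only supervision. The learner has an arbitrary finite policy class $\Pi$ and unsolved exercises that cover, up to a factor $C$, the subgoals used by one good policy. The cost is governed by the proofs that compete with this policy's proofs, for example by being no longer. If they involve at most $V$ goals, a form of expert iteration matches the policy within $\varepsilon$ using $O(C\log|\Pi|/\varepsilon)$ exercises and polynomially many verifier calls, with linear dependence on $V$. In particular, realizable optimal values and coverage of canonical shortest proofs suffice for polynomial learning without labels. If there are at most $M$ competing proofs, test-time search makes the dependence on $M$ subpolynomial. For sequential proof search, we prove matching lower bounds in explicit parameter ranges. Up to polynomial factors, the minimax total cost is
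$$
\exp\Big(\Theta\big(\min\{\log V,\ \sqrt{\log M\,\log(C/\varepsilon)}\}\big)\Big).
$$
With training budget $M^\alpha$ and $1/\alpha$ not an integer, the optimal test budget is $(C/\varepsilon)^{\lfloor1/\alpha\rfloor+o(1)}$.

## 1 Introduction

Sonoda, Akiyama and Uezato (2026a) proposed to explain agentic theorem provers through *statistical provability*, the chance of verifying a proof within a budget on a given distribution of theorems. They showed that regression on action values, followed by greedy proving, approaches the best achievable success probability.

Their training labels have mean equal to the optimal action value, which they acknowledge is an idealization. With a deterministic verifier this value is zero or one. Each label is therefore an exact answer to a bounded provability question. Practical systems have no such oracle. They search on unsolved statements, train on the proofs they find, and repeat (Polu et al., 2023; Lample et al., 2022). The question left open is *when this loop can create a strong prover, and at what cost*.

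There are two obstacles. A failed search does not show that a goal is unprovable. A successful search may return a proof from which nothing generalizes, even though the model class contains a uniform method for the whole workload. Both errors affect the data collected in later rounds, so they can compound over the length of a proof.

We show that the cost of overcoming them is controlled by the *other valid proofs* of a theorem. Fix a preference among proofs, such as length, and call a proof competing if it is at least as preferred as the proof produced by a reference policy. When competing proofs involve few goals, the loop succeeds at polynomial cost. Otherwise, training cost can be exchanged for test-time search at a rate that we determine.

**Contributions.**

- We prove a polynomial guarantee for learning from the verifier alone, for any finite policy class (Theorem 3.1). It needs no successful initial model, no completeness condition on the class, and no coverage beyond the proofs of one policy.
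- We deduce that optimal statistical provability is learnable without oracle labels when optimal values are realizable and canonical shortest proofs are covered (Corollary 3.1).
- We give a second learner whose total cost is subpolynomial in the number of competing proofs (Theorem 3.2).
- We prove a lower bound against all learners and all test-time search procedures (Theorem 3.3). It determines the exponent of the total cost up to constants, and the exact exponent in the tradeoff between training and testing (Corollary 5.1).

## 2 Proof Search with Verifier Feedback Only

**Verifier interface.** Let $\mathcal X$ be a countable set of goals and $\mathcal A$ an ordered set of $A$ actions. A verifier call $F(x,a)$ either rejects the action or returns a finite list of subgoals. The empty list closes $x$.

A *proof* of $x$ is a finite ordered tree of goal–action pairs with root goal $x$, in which the children of $(y,a)$ carry the goals in $F(y,a)$. Its length is its number of nodes. The interface is *sequential* if no list has more than one entry. The reachability MDP of Sonoda et al. (2026a) is the sequential case, with an entire proof state regarded as one goal.

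**Policies and budgets.** A policy is a map $\pi:\mathcal X\to\mathcal A$. Running it on $x$ means applying it recursively for at most $B$ verifier calls. Write $w_\pi(x)$ for the resulting proof, or $\bot$ if the run fails. The learner knows a class $\Pi$ with $|\Pi|\le2^d$, where $d\ge1$ is an integer.

The learner may draw unsolved theorems from the workload $q_0$ and unsolved *exercises* from a distribution $\mu$. It may call the verifier on any goal it has seen. Its *training budget* $N$ bounds the total number of draws and calls.

It outputs a prover that makes at most $K$ calls on a fresh theorem $X\sim q_0$. We call $K$ the *test budget* and write $\mathrm{SP}_K$ for the probability that this prover verifies a complete proof of $X$. Expectations of $\mathrm{SP}_K$ are over training.

**Assumption 2.1 (One covered prover).** There are a reference policy $\pi^*\in\Pi$, a set $E\subseteq\mathcal X$ and a constant $C\ge1$ such that, with $w^*:=w_{\pi^*}$:

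1. $w^*(x)\ne\bot$ for every $x\in E$.
2. For every goal $y$,
$$
\mathbb P_{X\sim q_0}\big(X\in E\text{ and }y\text{ occurs in }w^*(X)\big)\le C\mu(y).\tag{1}
$$

The learner knows neither $\pi^*$ nor $E$, and aims for success probability $q_0(E)-\varepsilon$. The exercises need not be sorted by difficulty and may include false statements. The reference policy need not be optimal.

**Competing proofs.** A *preference* is a total preorder $\preceq$ on the proofs of each goal, where smaller means better and $\bot$ is strictly last. The learner can compare any two proofs it has verified. We require a substitution property: replacing a subproof by one that is no worse makes the whole proof no worse. Three examples are:

- length;
- *shortlex order*, which breaks ties in length lexicographically on the depth-first action word;
- decreasing likelihood under a fixed stochastic policy.

A proof $w$ of $x$ is *competing* if $w\preceq w^*(x)$. Define
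$$
\begin{aligned}
\operatorname{rank}(x)&=\text{the number of competing proofs of }x,\\
\operatorname{vol}(x)&=\text{the number of distinct goals occurring in these proofs}.
\end{aligned}
$$
Invalid attempts and less preferred proofs contribute to neither quantity.

Let $\mathcal Y$ be the set of goals occurring in $w^*(x)$ for some $x\in E$. If $y$ occurs in $w^*(x)$, the subproof there is $w^*(y)$. Substitution then gives $\operatorname{rank}(y)\le\operatorname{rank}(x)$ and $\operatorname{vol}(y)\le\operatorname{vol}(x)$. Bounds on $E$ therefore hold throughout $\mathcal Y$. The learner is given the numerical bounds used in each theorem.

## 3 Learning from Unsolved Exercises

A *committee* $\Lambda$ is a finite list of policies. Let $w_\Lambda(y)$ be a best element among $w_\pi(y)$, $\pi\in\Lambda$, with $w_\emptyset=\bot$. Ties are broken by fixed rules throughout.

**Best-first search.** To *expand* a goal, call the verifier with every action, discard answers with $B$ or more subgoals, and run $\Lambda$ on all remaining subgoals. A *sketch* is a proof of $x$ with the following form:

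- its top part has at most $B$ nodes, all at expanded goals;
- below this part hang one or more subproofs, each equal to $w_\Lambda(y)$ for an unexpanded goal $y$.

The procedure $\mathrm{Search}(x,\Lambda)$ runs $\Lambda$ on $x$ and expands $x$. It then repeatedly chooses a best sketch and expands the root goal of one hanging subproof. It stops after $V$ expansions in total, or when no sketch exists.

A policy $\pi$ is *certified* if $w_\pi(x)\ne\bot$ and all goals in that proof have been expanded. This can be decided from the recorded verifier answers.

**Training procedure.** Set $\ell=\lceil6C/\varepsilon\rceil$ and give every policy weight one.

1. Repeat $d\ell$ times. Draw a committee $\Lambda$ of $\ell$ independent policies in proportion to the weights. Draw $x\sim\mu$ and run $\mathrm{Search}(x,\Lambda)$. Double the weight of each certified policy with $w_\pi(x)\prec w_\Lambda(x)$.
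2. Select one of these committees uniformly. Search with it on $\lceil2d/\varepsilon^2\rceil$ fresh theorems from $q_0$. Output a policy certified on the largest number of them.

**Theorem 3.1 (Polynomial learning without labels).** *Suppose Assumption 2.1 holds and $\operatorname{vol}\le V$ on $E$. For every $\varepsilon\in(0,1)$, the procedure outputs a single policy in $\Pi$ with*
$$
\mathbb E\,\mathrm{SP}_B\ge q_0(E)-\varepsilon .
$$
*It uses $O(Cd/\varepsilon)$ exercises, $O(d/\varepsilon^2)$ workload theorems, and $O\big(AB^2Vd\,(C/\varepsilon)^3\big)$ verifier calls.*

**Proof ingredients.** If the committee is worse than $\pi^*$ somewhere in a reference proof, consider a deepest such goal. The committee is good enough on all goals below it, so search there uncovers the reference proof and $\pi^*$ gains weight. On the other hand, the policies that beat a random committee have expected relative weight at most $1/(\ell+1)$. Total weight therefore grows slowly, and $\pi^*$ cannot gain weight often. Coverage is used only once, which prevents errors from compounding. Appendix A contains all proofs.

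For the next result, let $Q_t^*(y,a)$ indicate whether $y$ has a proof of length at most $t$ that begins with $a$. Let $\mathrm{SP}_B^*$ be the $q_0$-mass of theorems with a proof of length at most $B$.

**Corollary 3.1 (Optimal provability without oracle labels).** *Let $E$ consist of the theorems with a proof of length at most $B$. Suppose (1) holds for their shortlex-first proofs. Suppose also that finite classes $\mathcal H_1,\dots,\mathcal H_B$ contain functions $h_t$ with $|h_t(y,a)-Q_t^*(y,a)|<1/2$ for every action $a$ and every goal $y$ in those proofs. Then a learner attains*
$$
\mathbb E\,\mathrm{SP}_B\ge\mathrm{SP}_B^*-\varepsilon
$$
*with the costs in Theorem 3.1 for $V=B$ and $d=1+\lceil\sum_t\log_2|\mathcal H_t|\rceil$.*

For the length preference, explicit weights over $\Pi$ can be replaced by empirical optimization.

**Proposition 3.1 (Oracle-efficient training).** *If $\preceq$ compares lengths, the guarantee of Theorem 3.1 is attainable with $\mathrm{poly}(A,B,V,d,C/\varepsilon)$ draws, verifier calls and policy evaluations, and $O(BC/\varepsilon)$ calls to the following oracle. Given recorded searches, each with a length threshold, it returns a policy that is certified with a proof shorter than the threshold in as many of them as possible.*

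**Many competing proofs.** The volume can be exponential in $B$. The next result handles this case by allowing the deployed prover to search. Throughout, $c$ denotes a universal constant.

**Theorem 3.2 (Exchanging training for test-time search).** *Suppose the interface is sequential, Assumption 2.1 holds, and $\operatorname{rank}\le M$ on $E$. For every integer $J\ge1$ and $\varepsilon\in(0,1)$, there is a learner with $\mathbb E\,\mathrm{SP}_K\ge q_0(E)-\varepsilon$ and*
$$
N\le d\,M^{1/J}\Big(\frac{cABJC}{\varepsilon}\Big)^{J+4},
\qquad
K\le(B+1)^J\Big\lceil\frac{12JC}{\varepsilon}\Big\rceil^{J-1}.
$$

**Proof ingredients.** Stage $j$ trains a sampler that returns any fixed proof with probability at most $(3M)^{-j/J}$. Move backward along a reference proof. Either the next longer segment wins often enough to be learned, or the sampler already finds a competing proof with probability at least $1/2$. In the second case there are at least $(3M)^{j/J}/2$ competing proofs, and stage $j+1$ can use this goal as an endpoint. This case is impossible at stage $J$. The reference proof thus splits into at most $J$ learned segments, and the prover needs to branch only between segments.

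**Theorem 3.3 (Lower bound for all learners).** *Let $J,L\ge1$ be integers, $C\ge2$ and $0<\varepsilon\le1/2$. Suppose*
$$
D:=\Big\lfloor\frac{C}{4\varepsilon JL}\Big\rfloor\ge2 .
$$
*There is a class of $2^{JL}$ policies with the following property. For every learner with*
$$
N+K\le2^L/4\qquad\text{and}\qquad K\le D^J/8,
$$
*some sequential instance with $A=2$ and $B=JL+1$ satisfies Assumption 2.1 with*
$$
q_0(E)=1,\qquad \operatorname{rank}\le2^{JL},\qquad \operatorname{vol}\le J2^L,
$$
*and yet $\mathbb E\,\mathrm{SP}_K<1-\varepsilon$. This holds for both the length and shortlex preferences. The reference policy finds a shortest proof of every workload theorem.*

## 4 What the Bounds Say About Self-Trained Provers

**Proof shortening is a training signal.** The verifier accepts all valid proofs equally. A preference for short proofs gives the learner a direction in which to improve, and Theorem 3.1 shows that this can be enough. Ties matter. If the reference policy finds shortlex-first proofs, then $V\le B$. Theorem 3.3 shows that finding *some* shortest proof is insufficient.

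**Test-time search can save exponentially much training.** Take $A=2$, $d=B$, $\varepsilon=1/2$ and $C=16B^2$. By Theorem 3.3 with $J=1$, a prover limited to $B$ test calls needs more than $2^{B-3}-B$ training operations in the worst case.

Under the length preference, $M\le A^B$ always holds, because the action words of proofs are prefix-free. Theorem 3.2 therefore solves every sequential instance with these parameters at total cost $\exp(O(\sqrt{B\log B}))$.

**Pretraining can help by ranking valid proofs.** Let the preference be likelihood under a pretrained policy $p$. Every competing proof is at least as likely as $w^*(x)$, so
$$
\operatorname{rank}(x)\le\frac{1}{p\big(w^*(x)\mid x,\ \text{the attempt is a valid proof}\big)} .
$$
This can equal one even when $p$ succeeds with exponentially small probability. Our guarantees thus apply to theorems far beyond the reach of repeated sampling from $p$.

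**Independent choices need not be expensive.** Suppose a theorem splits into $k$ subgoals, each with two proofs of equal length. These choices produce $2^k$ proofs, but their contributions to the volume only add. Theorem 3.1 also requires coverage only of individual subgoals.

**Average proof length enters through coverage.** Summing (1) over $y$ shows that $C$ is at least the expected number of distinct goals in a reference proof, counting zero outside $E$. The normalized occupancy of $\pi^*$ satisfies (1) with exactly this value. With ideal exercises, the number needed therefore scales with the *reference* prover's average proof length. The bound of Sonoda et al. (2026a) involves that of the learned prover.

## 5 Easy and Hard Workload Regimes

Fix bounds $A,B,d,C,M,V$, an accuracy $\varepsilon$, and the shortlex preference. Call $(N,K)$ *sufficient* if, for every class of at most $2^d$ policies, some learner with these budgets attains $q_0(E)-\varepsilon$ on all sequential instances satisfying the bounds. Write $\Gamma=C/\varepsilon$.

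**Corollary 5.1 (Minimax cost).** *Assume $A,C\ge2$, $\varepsilon\le1/2$ and $1+\log_2M\le\min\{B,d\}$.*

*(a) Suppose $\Gamma\ge\max\{2^{12},A,B,(\log_2M)^2\}$, and put*
$$
\Phi=\min\big\{\ln V,\ \sqrt{\ln M\,\ln\Gamma}\big\}.
$$
*The least value $T^*$ of $N+K$ over sufficient pairs satisfies*
$$
\frac{e^{\Phi/4}}{8\Gamma}\le T^*\le d\,\Gamma^{c}e^{c\Phi}.
$$

*(b) Leave $V$ unrestricted, and fix $\alpha>0$ with $1/\alpha$ not an integer. Consider a sequence of parameters with $\Gamma\to\infty$, $ABd=\Gamma^{o(1)}$ and $\Gamma=M^{o(1)}$. The least $K$ for which $(M^\alpha,K)$ is sufficient is*
$$
K^*=\Gamma^{\lfloor1/\alpha\rfloor+o(1)}.
$$

**Easier and harder workloads.** In the range of part (a), with $d$ polynomial in $\Gamma$, the minimax cost is polynomial in $\Gamma$ exactly when $\min\{V,M\}$ is. Beyond that point, the better of our two learners is optimal up to a constant factor in the exponent.

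**Scaling-law viewpoint.** Part (b) shows that the worst-case tradeoff is a staircase.

| Training budget $M^\alpha$ | Optimal test budget |
|---|---|
| $\alpha>1$ | $\Gamma^{o(1)}$, attained by one policy run |
| $1/2<\alpha<1$ | $\Gamma^{1+o(1)}$ |
| $1/3<\alpha<1/2$ | $\Gamma^{2+o(1)}$ |
| $1/(r+1)<\alpha<1/r$ | $\Gamma^{r+o(1)}$ |

Extra training leaves the test exponent unchanged until the next root of $M$ is reached. At that point one level of test-time branching becomes unnecessary.

## 6 Related Work

**Statistical theories of proving.** Sonoda et al. (2026a) introduced the objective studied here. Their companion paper (2026b) analyzes flat and hierarchical students trained on teacher proofs. Chen and Li (2026) prove growth of the set of solved theorems under self-play, assuming a well-connected similarity graph on theorems and local access to it.

**Learning from exercises.** Bootstrapping a solver from easier unsolved problems goes back to Natarajan (1989), who gave sufficient conditions for it. Reddy and Tadepalli (1997) applied the idea to goal-decomposition rules. Expert iteration is due to Anthony et al. (2017). Its theorem-proving versions already favor short proofs (Polu et al., 2023; Lample et al., 2022).

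**Policy learning with resets.** Exercises play the role of the reset distribution of Kakade and Langford (2002) and Bagnell et al. (2003). The classical polynomial guarantees require closure of the class under policy improvement. Krishnamurthy et al. (2025) prove exponential lower bounds without this condition. They also give a positive result for Block MDPs when visited states can be revisited and every one-step transition is covered.

The closest quantitative result is that of Li (2026), for stochastic MDPs with a realizable class and no revisiting. The cost there is exponential in the horizon $H$ under all-policy coverage, and $\exp(\Theta(\sqrt H))$ under one-step coverage, attained by learning fixed blocks. We use determinism and revisiting to work with coverage of a single policy. Our segments adapt to the competing proofs, and we account separately for test-time search. Our lower bound borrows open-loop policies, uninformative state names and decoy resets from these two papers.

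**Learning with verifiable rewards.** Rajaraman et al. (2026a) assume that a reference model covers entire correct sequences. Rajaraman et al. (2026b) reduce this to short blocks in a compositional state-transition problem. Barzilai et al. (2026) obtain convergence when each correct step raises the probability of acceptance. Tradeoffs between training and search were observed empirically in board games by Jones (2021).

**Techniques.** Weight doubling goes back to Littlestone (1988), and Joshi et al. (2025) use it for learning from correct demonstrations. The committee bound $1/(\ell+1)$ is the argument behind stable lotteries (Cheng et al., 2019). Our search analysis follows the pattern of A* (Hart et al., 1968). Random thinning of candidate proofs is inspired by Valiant and Vazirani (1986).

**Positioning.** To our knowledge, the dependence of verifier-only learning on rank and volume is new, as is the matching tradeoff between training and test budgets.

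## 7 Conclusion

A prover can be learned from unsolved exercises and a verifier whenever the exercises cover one good policy in the class. The cost is polynomial when competing proofs involve few goals. For sequential interfaces with many competing proofs, test-time search reduces the training cost at the rate given by Corollary 5.1, and no learner improves on that rate in the worst case.

**Limitations.** We count samples and verifier calls, and optimization over $\Pi$ may still be computationally hard. Policies are deterministic, and each goal has an enumerable set of candidate actions. Coverage is assumed. The lower bound treats the verifier as a black box, so a particular logic may admit better methods. The bounds match in the ranges of Corollary 5.1.

**Future work.** It would be useful to extend Theorem 3.2 to branching interfaces with coverage of individual subgoals, and to measure rank and volume in real proof libraries.

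## Appendix A: Proofs

### A.1 Three elementary lemmas

**Lemma A.1 (Doubling).** *Start with unit weights on $\Pi$. In round $i$, let $\rho_i$ be the normalized weights, and double the weights of a random set $U_i$. Suppose $\mathbb E\rho_i(U_i)\le\tau$ in each of $n\ge d/\tau$ rounds. Then an independent uniform round $I$ satisfies $\mathbb P(\pi^*\in U_I)\le3\tau$.*

*Proof.* If $\pi^*$ is doubled $k$ times, comparison with the total weight gives
$$
2^k\le|\Pi|\prod_{i=1}^n\big(1+\rho_i(U_i)\big).
$$
Hence $\mathbb Ek\le d+n\tau/\ln2\le3n\tau$. ∎

**Lemma A.2 (Random committees).** *Fix a total preorder and a distribution $\rho$ on $\Pi$. For $\ell$ independent draws from $\rho$, the expected $\rho$-mass of policies strictly better than all the draws is at most $1/(\ell+1)$.*

*Proof.* Take one more draw. The $\ell+1$ events that a given draw is strictly best are disjoint and equally likely. ∎

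**Lemma A.3 (Empirical selection).** *Associate with each $\pi\in\Pi$ an event of probability $p(\pi)$. If $\hat\pi$ maximizes the empirical frequency on $m$ independent samples, then $\mathbb Ep(\hat\pi)\ge p(\pi^*)-\sqrt{d/(2m)}$.*

*Proof.* Let $\hat p$ denote empirical frequency. Then $\mathbb E\hat p(\hat\pi)\ge p(\pi^*)$. Hoeffding's lemma and the maximal inequality give $\mathbb E\max_\pi(\hat p(\pi)-p(\pi))\le\sqrt{\ln|\Pi|/(2m)}$. ∎

### A.2 Proof of the polynomial learning theorem

**Lemma A.4 (Search certifies the reference policy).** *Let $x\in\mathcal Y$. Suppose $w_\Lambda(y)\preceq w^*(y)$ for every goal $y$ strictly below the root of $w^*(x)$. Then $\mathrm{Search}(x,\Lambda)$ certifies $\pi^*$.*

*Proof.* Consider a moment, after $x$ is expanded, at which some goal of $w^*(x)$ is unexpanded. Cut $w^*(x)$ at the first unexpanded goal on each branch. Replace each removed subproof $w^*(y)$ by $w_\Lambda(y)$. The result is a sketch, and by substitution it is competing. A best sketch is therefore competing too, so the next expanded goal lies in a competing proof.

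If a goal of $w^*(x)$ remained unexpanded at termination, the search would have made $V$ expansions, all at goals in competing proofs. Together with the unexpanded goal, this gives $\operatorname{vol}(x)\ge V+1$, a contradiction. ∎

*Proof of Theorem 3.1.* Let $\mathcal C(\Lambda)$ be the set of $x\in\mathcal Y$ that satisfy the hypothesis of Lemma A.4 and have $w^*(x)\prec w_\Lambda(x)$.

In each round, the exercise $x$ is independent of the committee. Every doubled policy is strictly better on $x$ than every committee member. Lemma A.2 therefore lets us apply Lemma A.1 with $\tau=1/\ell$.

If $x\in\mathcal C(\Lambda)$, then $\pi^*$ is doubled, by Lemma A.4. The committee $\Lambda_I$ selected in step 2 thus satisfies
$$
\mathbb E\,\mu\big(\mathcal C(\Lambda_I)\big)\le\frac3\ell\le\frac{\varepsilon}{2C}.\tag{2}
$$

Suppose $X\in E$ and $w^*(X)$ avoids $\mathcal C(\Lambda_I)$. Then none of its goals $y$ has $w^*(y)\prec w_{\Lambda_I}(y)$, since a deepest such goal would belong to $\mathcal C(\Lambda_I)$. By Lemma A.4, search on $X$ certifies $\pi^*$.

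By (1) and (2), the expected $q_0$-probability of certifying $\pi^*$ is at least $q_0(E)-\varepsilon/2$. Lemma A.3 loses at most another $\varepsilon/2$ in step 2. A certified policy proves the theorem within $B$ calls, which gives the success bound.

An expansion costs at most $A+A(B-1)\ell B\le AB^2\ell$ calls. There are $d\ell+\lceil2d/\varepsilon^2\rceil$ searches, each with at most $V$ expansions and one initial committee run. This gives the stated costs. ∎

### A.3 Value classes and oracle-efficient training

*Proof of Corollary 3.1.* For each tuple $(h_1,\dots,h_B)$, define a policy as follows. At $y$, find the least $t$ for which some action has $h_t(y,a)>1/2$, and play the least such action. If there is no such $t$, play a fixed action. There are at most $2^d$ such policies.

The values $Q_t^*$ are binary. On the covered goals, the accurate tuple therefore selects the least action that begins a shortest proof. This is the root action of the shortlex-first proof. Every subproof of a shortlex-first proof is itself shortlex-first. By induction, this policy generates the shortlex-first proof of each $x\in E$.

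That proof is the only competing one, so $\operatorname{vol}(x)\le B$. Apply Theorem 3.1 with $q_0(E)=\mathrm{SP}_B^*$. ∎

*Proof of Proposition 3.1.* Assign $\bot$ length $B+1$. Start with $\Lambda_1=\emptyset$ and run $n=\lceil4BC/\varepsilon\rceil$ rounds. In round $i$, search with $\Lambda_i$ on $\lceil8dC^2/\varepsilon^2\rceil$ fresh exercises. Call the oracle with thresholds $|w_{\Lambda_i}(x)|$, and add its answer $\pi_i$ to the committee.

Let $g_i(\pi)$ be the $\mu$-probability that $\pi$ is certified and strictly shorter than $\Lambda_i$. The quantity $\mathbb E_{x\sim\mu}|w_{\Lambda_i}(x)|$ lies in $[1,B+1]$ and decreases by at least $g_i(\pi_i)$ in round $i$. Hence $\sum_ig_i(\pi_i)\le B$.

Lemma A.4 gives $\mu(\mathcal C(\Lambda_i))\le g_i(\pi^*)$. For a uniform round $I$, Lemma A.3 now yields
$$
\mathbb E\,\mu\big(\mathcal C(\Lambda_I)\big)\le\frac Bn+\frac{\varepsilon}{4C}\le\frac{\varepsilon}{2C}.
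$$
This is the conclusion of (2). Finish with step 2 of the training procedure, which is one more oracle call with thresholds $B+1$. ∎

### A.4 Proof of the tradeoff theorem

Add a terminal state $\checkmark$, reached when the verifier returns the empty list. Its only proof is the empty word, which we also denote by $w^*(\checkmark)$.

A *path* from $x$ is a possibly empty word $v$ of accepted actions. Write $F(x,v)$ for its endpoint. A policy *follows* $v$ if it chooses each action of $v$ at the corresponding state. For a distribution $\rho$ on $\Pi$, let $\rho(v\mid x)$ be the mass of policies following $v$. This can be computed from the states along $v$ without further verifier calls.

Set
$$
\lambda=\frac1{(B+1)(3M)^{1/J}},\qquad R=\frac{96JC}{\varepsilon},\qquad\tau=\frac\lambda R.
$$
Among paths from $x$ of length at most $B$, define
$$
\mathcal L_\rho(x)=\{v:\rho(v\mid x)\ge\tau\},\qquad
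\mathcal L_\rho^+(x)=\{\text{empty path}\}\cup\{au:u\in\mathcal L_\rho(F(x,a))\}.
$$
Distinct paths of equal length are followed by disjoint sets of policies. Thus $\mathcal L_\rho(x)$ has at most $1/\tau$ paths of each length, and $|\mathcal L_\rho^+(x)|\le1+AB/\tau$.

**Step 1: Samplers.** The sampler $S_0$ returns the empty proof at $\checkmark$ and fails elsewhere. Given $S_{j-1}$ and $\rho$, define $S_j[\rho](x)$ as follows.

1. For each $v\in\mathcal L_\rho^+(x)$, create an independent $\mathrm{Poisson}(\lambda)$ number of copies of $v$.
2. Try to complete each copy by an independent run of $S_{j-1}$ at $F(x,v)$.
3. Return a best completed proof, or $\bot$ if there is none. Call the prefix of the selected copy the *winner*.

Whatever distributions are used at the successive stages, every proof $w$ satisfies
$$
\mathbb P\big(S_j[\rho](x)=w\big)\le\big((B+1)\lambda\big)^j=(3M)^{-j/J}.\tag{3}
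$$
Indeed, the probability is at most the expected number of copies completed to $w$. There are at most $B+1$ eligible prefixes, so (3) follows by induction.

The sampler can be implemented without listing $\mathcal L_\rho^+(x)$. For each accepted action $a$ and each length $k\in\{0,\dots,B-1\}$, draw $\mathrm{Poisson}(R)$ policies from $\rho$. Run each for $k$ steps from $y=F(x,a)$. If the run produces a path $u\in\mathcal L_\rho(y)$ of length exactly $k$, retain $au$ with probability $\tau/\rho(u\mid y)$. Poisson splitting gives independent counts of mean $R\tau=\lambda$. Create the copies of the empty path directly.

Let $s_j$ bound the expected number of verifier calls in one run. We may take $s_0=0$ and $s_j\le AB^2R+2ABR\,s_{j-1}$, which gives
$$
s_j\le B(3ABR)^j.\tag{4}
$$

**Step 2: Training the samplers.** For $j=1,\dots,J$, reset the weights to one and run $\lceil d/\tau\rceil$ rounds. In a round with normalized weights $\rho$, draw $x\sim\mu$ and run $S_j[\rho](x)$. If there is a winner $v\notin\mathcal L_\rho(x)$, double all policies following $v$. Their mass is less than $\tau$.

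At the end of the stage, fix $\rho$ to be the distribution from a uniform round. This defines $S_j$, $\mathcal L_j$ and $\mathcal L_j^+$.

Call $y\in\mathcal Y\cup\{\checkmark\}$ *$j$-secure* if $\mathbb P(S_j(y)\preceq w^*(y))\ge1/2$. The state $\checkmark$ is $0$-secure. No state is $J$-secure, since (3) and the rank bound limit this probability to $1/3$.

During stage $j$, call $y\in\mathcal Y$ *critical for $\rho$* if both of the following hold:

- (i) $\mathbb P(S_j[\rho](y)\preceq w^*(y))<1/2$.
- (ii) Some prefix $v$ of $w^*(y)$ belongs to $\mathcal L_\rho^+(y)\setminus\mathcal L_\rho(y)$ and has a $(j-1)$-secure endpoint.

Fix such $y$ and $v$. By substitution, the number of copies of $v$ completed to competing proofs is Poisson with mean at least $\lambda/2$. It is positive with probability at least $1-e^{-\lambda/2}\ge\lambda/4$.

By (i), with probability at least $1/2$ no copy of any other prefix is completed to a competing proof. These two events are independent. When both occur, $v$ wins and $\pi^*$ is doubled. A critical exercise therefore doubles $\pi^*$ with probability at least $\lambda/8$.

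Let $\mathcal C_j$ be the critical set for the distribution fixed at stage $j$. Applying Lemma A.1 conditionally on the earlier stages gives
$$
\mathbb E\,\mu(\mathcal C_j)\le\frac{24\tau}{\lambda}=\frac{\varepsilon}{4JC}.\tag{5}
$$

**Step 3: Splitting the reference proof.**

**Lemma A.5.** *Let $x_0\in E$, and suppose its reference trajectory $x_0,\dots,x_T=\checkmark$ avoids $\mathcal C_1,\dots,\mathcal C_J$. Write $v(s,t)$ for the segment from $x_s$ to $x_t$. There are indices $T=t_0>t_1\ge\dots\ge t_J=0$ such that*
$$
v(t_j,t_{j-1})\in\mathcal L_j^+(x_{t_j})\qquad(1\le j\le J).
$$

*Proof.* We maintain the invariant that $t_j=0$ or $x_{t_j}$ is $j$-secure. It holds for $t_0=T$. Put $t=t_{j-1}$.

If $v(s,t)\in\mathcal L_j(x_s)$ for every $s\le t$, set $t_j=0$. Then $v(0,t)\in\mathcal L_j^+(x_0)$, because it is either empty or one action followed by a path in $\mathcal L_j(x_1)$.

Otherwise, let $t_j$ be the largest $s\le t$ with $v(s,t)\notin\mathcal L_j(x_s)$. The empty path is always in $\mathcal L_j$, so $s<t$. Maximality gives $v(s,t)\in\mathcal L_j^+(x_s)$. Since $t>0$, the endpoint $x_t$ is $(j-1)$-secure. Thus (ii) holds at $x_s$. As $x_s\notin\mathcal C_j$, condition (i) fails, which means that $x_s$ is $j$-secure.

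No state is $J$-secure, so $t_J=0$. ∎

**Step 4: The deployed prover.** We now replace the long lists by small committees. Let $P_0$ succeed only at $\checkmark$. Given a committee $\Lambda_j$, the prover $P_j$ runs each member for at most $B$ steps and invokes $P_{j-1}$ at every state reached, including the initial state. It succeeds if any invocation succeeds.

Say that $\pi$ is *$j$-certified* at $x$ if it follows some $v\in\mathcal L_j^+(x)$ for which $P_{j-1}$ succeeds at $F(x,v)$. If a member of $\Lambda_j$ is $j$-certified at $x$, then $P_j$ succeeds there.

The learner finds all $j$-certified policies by listing $\mathcal L_j^+(x)$ and running $P_{j-1}$ at the endpoints. Listing takes at most $A(1+B/\tau)$ calls. To see this, grow paths from each $F(x,a)$ one action at a time, and call the verifier only on extensions of mass at least $\tau$. That mass is known before the call.

Set $\ell=\lceil12JC/\varepsilon\rceil$. For $j=1,\dots,J-1$, reset the weights and run $d\ell$ rounds. In each round, draw $\ell$ policies and an exercise. If none of the drawn policies is $j$-certified, double all $j$-certified policies. Let $\Lambda_j$ be the committee from a uniform round.

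Let $\mathcal D_j$ be the set of goals at which $\pi^*$ is $j$-certified but no member of $\Lambda_j$ is. Apply Lemma A.2 with certified policies ordered first, and then Lemma A.1. This gives
$$
\mathbb E\,\mu(\mathcal D_j)\le\frac3\ell\le\frac{\varepsilon}{4JC}.\tag{6}
$$

Finally, draw $m=\lceil8d/\varepsilon^2\rceil$ theorems from $q_0$. Let $\Lambda_J$ consist of a single policy that is $J$-certified on the most of them. Output $P_J$.

Suppose $X\in E$ and its reference proof avoids every $\mathcal C_j$ and $\mathcal D_j$. Take the indices from Lemma A.5. The prover $P_0$ succeeds at $x_{t_0}$. If $P_{j-1}$ succeeds at $x_{t_{j-1}}$, then $\pi^*$ is $j$-certified at $x_{t_j}$. For $j<J$, avoidance of $\mathcal D_j$ then implies that $P_j$ succeeds there. By induction, $\pi^*$ is $J$-certified at $X$.

By (1), (5) and (6), this event has expected probability at least $q_0(E)-\varepsilon/2$. By Lemma A.3, the expected success probability of $P_J$ is at least $q_0(E)-3\varepsilon/4$.

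**Step 5: Budgets.** Let $k_j$ be the maximum number of calls made by $P_j$. Then $k_0=0$ and
$$
k_j+1\le|\Lambda_j|(B+1)(k_{j-1}+1).
$$
Hence $k_J\le(B+1)^J\ell^{J-1}$.

Put $\Delta=ABJC/\varepsilon$. By (4), Step 2 has expected cost at most
$$
J\lceil d/\tau\rceil\big(1+B(3ABR)^J\big)\le dM^{1/J}(c\Delta)^{J+2}.
$$
Step 4 uses at most $Jd\ell+m=O(d\Delta^2)$ samples. Each costs
$$
O\big((AB/\tau)(\ell(B+1))^{J-1}\big)\le M^{1/J}(c\Delta)^{J+1}.
$$
The expected total is therefore at most $dM^{1/J}(c\Delta)^{J+3}$.

Abort training if its cost would exceed $4/\varepsilon$ times this bound. By Markov's inequality, this loses at most $\varepsilon/4$ in expected success. Theorem 3.2 follows. ∎

### A.5 Proof of the lower bound

**Mazes.** Every state has a height in $\{1,\dots,B\}$, and the actions are $0$ and $1$. A maze of depth zero is a single state of height one, called an *end*. A maze of depth $j$ consists of:

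- a *junction of level $j$*, which is a binary tree of states indexed by words $v$ of length less than $L$, with heights $jL+1-|v|$;
- $D$ disjoint mazes of depth $j-1$;
- an exit map $g:\{0,1\}^L\to\{1,\dots,D\}$.

Playing the word $u$ from the root of the junction leads to the root of submaze $g(u)$. One of the $D^j$ ends of the whole maze is its *target*. Action $0$ closes the target. Every other call at an end is rejected.

A *neutral* random maze has a uniform target and independent uniform exit values. Fix $\theta=(\theta_1,\dots,\theta_J)\in(\{0,1\}^L)^J$. To *plant* level $i$, take the level-$i$ junction above the target and overwrite $g(\theta_i)$ with the index of the submaze containing the target.

A *main maze* is a neutral maze of depth $J$ with every level planted. A *decoy of depth $j$* is a neutral maze of depth $j$ with the levels below $j$ planted. Its top exit $g(\theta_j)$ is redrawn uniformly from the $D-1$ indices whose submazes do not contain the target.

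**The random instance.** Draw $\theta$ uniformly and set $Z=16(N+K+1)^2$. Take $Z$ independent main mazes and $Z$ independent decoys of each depth $1,\dots,J$. Name each state by its height and an index, assigning the indices by a uniform permutation within each height. The learner sees only these names.

The class $\Pi$ has one policy for each possible $\theta$. Using only the height, this policy plays the letters of $\theta_j$ at level $j$ and plays $0$ at height one. Let $\pi^*$ correspond to the drawn $\theta$.

The *track* of a main maze is the trajectory of $\pi^*$ from its root. It ends at the target. The track of a decoy of depth $j$ consists of the states in its top junction indexed by prefixes of $\theta_j$.

To sample from $q_0$, choose a main maze uniformly. Return its root with probability $2\varepsilon$, and its target otherwise.

To sample from $\mu$, return the target of a uniform main maze with probability $1/2$. Otherwise, choose a height uniformly from $\{2,\dots,B\}$ and let $j$ be its level. With probability $1/D$, return the track state of that height in a uniform main maze. With probability $1-1/D$, return the track state of that height in a uniform decoy of depth $j$.

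**The assumptions hold.** Take $E=\operatorname{supp}q_0$. A main target occurs in the reference proof with probability $1/Z$ and has $\mu$-mass $1/(2Z)$. Every other main track state occurs with probability $2\varepsilon/Z$ and has $\mu$-mass $1/(2JLDZ)$. The ratios are $2$ and $4\varepsilon JLD$, both at most $C$. This proves (1).

Every proof of a root has length $B$ and ends with action $0$, so there are at most $2^{JL}$ proofs. They visit only the target and the $J$ junctions above it, so the volume is at most $J(2^L-1)+1\le J2^L$. Targets have rank and volume one.

**The learner fails.** Condition on the test theorem being a root. We compare the real experiment with two others. In all three, names can be assigned when first encountered, uniformly among the unused names of the relevant height.

In the *fresh experiment*, each draw uses a new independent maze of the selected type. There are at most $N+1$ draws. The real and fresh experiments can therefore be coupled to agree except with probability $(N+1)^2/(2Z)\le1/32$.

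Consider an exercise at level $j$ in the fresh experiment. If it comes from a main maze, it lies in a depth-$j$ submaze with all levels planted. This has the same law as a decoy, except that the top exit $g(\theta_j)$ points toward the target. Mixing the two cases in proportions $1/D$ and $1-1/D$ makes this exit uniform and independent of everything else.

Thus the part of the top junction reachable from the exercise is a binary tree with independent uniform exits. Its law does not depend on $\theta$. The only remaining dependence on $\theta$ comes from planting in the junctions below the top junction of an exercise, and in the mazes drawn from $q_0$. Each of these junctions can be entered only at its root.

In the *neutral experiment*, omit all this planting. Its transcript is independent of $\theta$. Couple it to the fresh experiment by using the same targets and the same exits before overwriting. The transcripts agree until a call completes the word $\theta_j$ in a level-$j$ junction entered at its root.

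Each call completes at most one full word in a junction. In the neutral experiment, that word and its level are determined by the transcript and hence independent of $\theta$. The two experiments therefore differ with probability at most $(N+K)2^{-L}\le1/4$.

In the neutral experiment, the target of the test maze is uniform among $D^J$ ends and independent of all other randomness. Fix that other randomness. Until it succeeds, the prover makes the calls it would make if every end of this maze rejected. These calls test at most $K$ ends, so it succeeds with probability at most $K/D^J\le1/8$.

In the real experiment, conditional success is consequently at most
$$
\frac1{32}+\frac14+\frac18<\frac12.
$$
Roots have workload probability $2\varepsilon$, so the failure probability averaged over instances exceeds $\varepsilon$. Some fixed instance therefore has $\mathbb E\,\mathrm{SP}_K<1-\varepsilon$. This proves Theorem 3.3. ∎

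### A.6 Proof of the minimax corollary

**Part (a), upper bound.** If $\Phi=\ln V$, use Theorem 3.1. Otherwise, use Theorem 3.2 with
$$
J=1+\big\lfloor\sqrt{\ln M/\ln\Gamma}\big\rfloor.
$$
Then $J\le\Gamma$, $M^{1/J}\le e^\Phi$ and $\Gamma^J\le\Gamma e^\Phi$. Since $A,B\le\Gamma$, both budgets are at most $d\Gamma^ce^{c\Phi}$.

**Part (a), lower bound.** If $\Phi<2\ln\Gamma$, the claimed bound is below one and there is nothing to prove. Otherwise, set
$$
J=\lfloor\Phi/\ln\Gamma\rfloor,\qquad L=\lfloor\log_2(e^\Phi/\Gamma)\rfloor.
$$
Both are positive, and $JL\ln2\le\Phi^2/\ln\Gamma\le\ln M$. It follows that
$$
2^{JL}\le M,\qquad JL+1\le\min\{B,d\},\qquad JL\le\sqrt\Gamma,\qquad J2^L\le e^\Phi\le V.
$$
The instances of Theorem 3.3 therefore satisfy all the required bounds.

Moreover, $D\ge\sqrt\Gamma/8\ge\Gamma^{1/4}$. Every sufficient pair thus has
$$
N+K>\min\Big\{\frac{2^L}4,\frac{D^J}8\Big\}
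\ge\min\Big\{\frac{e^\Phi}{8\Gamma},\frac{e^{\Phi/4}}{8\Gamma^{1/4}}\Big\}
\ge\frac{e^{\Phi/4}}{8\Gamma}.
$$

**Part (b).** Let $r=\lfloor1/\alpha\rfloor$. Theorem 3.2 with $J=r+1$ gives
$$
N\le M^{1/(r+1)+o(1)},\qquad K\le\Gamma^{r+o(1)}.
$$
The first bound is eventually below $M^\alpha$.

For $r=0$, the matching lower bound is $K\ge1$. For $r\ge1$, apply Theorem 3.3 with $J=r$ and $L=\lfloor(\log_2M)/r\rfloor$. Since $JL\le B=\Gamma^{o(1)}$, we have $D=\Gamma^{1-o(1)}$. Since $\alpha<1/r$ and $\Gamma=M^{o(1)}$, eventually
$$
M^\alpha+D^r/8\le M^{1/r}/8\le2^L/4.
$$
No test budget $K\le D^r/8$ is therefore sufficient, and $K^*\ge\Gamma^{r-o(1)}$. ∎
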